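\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\KL}{\mathcal{D}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The largest number of metastable states in orthogonal models\\
with a small fraction of repulsive patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the number of metastable states of the generalized random orthogonal
model when its $\alpha'N$ repulsive orthonormal patterns are chosen at will, in
the limit of small $\alpha'$. If the patterns load all spins asymptotically
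equally, the entropy per spin in any external field is at most
$\ln2-\frac{\alpha'}{2}[\ln\frac{\pi}{8\alpha'}-o(1)]$, and we construct
patterns attaining this value. They remove the double logarithm from the formula
of Cherrier, Dean and Lef\`evre for random patterns. If the loads are equal and
the individual couplings are small, the double logarithm cannot be removed. No
such patterns exceed the random value by more than $\alpha'\ln2+o(\alpha')$, and
all of them come within $O(\alpha')$ of it in a suitable field.
\end{abstract}

\section{Introduction}

A spin system quenched to zero temperature is trapped as soon as no single spin
flip lowers its energy. In mean field spin glasses the number of such traps is
exponential in the system size, and it is usually found by averaging over the
couplings. This has been done for Gaussian couplings \cite{te,bm}, with rigorous
treatments in \cite{adlo,mw}, and for the Hopfield model \cite{gar}. It has also
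been done \cite{papo,dgg} for the random orthogonal model (ROM), which was
introduced in \cite{mpr} as a random substitute for deterministic glassy models.
Cherrier, Dean and Lef\`evre \cite{cdl} considered the ROM with a fraction
$\alpha'=1-\alpha$ of eigenvalues equal to $-1$, which is an anti-ferromagnetic
Hopfield model with $\alpha'N$ orthonormal patterns. For the annealed entropy of
metastable states per spin they found, as $\alpha'\to0$,
\begin{equation}
S^*=\ln2-\frac{\alpha'}{2}\left[\ln\left(\frac{2}{e\alpha'}
\ln\frac1{\alpha'}\right)+o(1)\right].
\label{cdl}
\end{equation}
Here we ask how far this value can be raised by choosing the orthonormal
patterns. For patterns which load the spins evenly, we show that the argument of
the outer logarithm can be lowered to $\pi/(8\alpha')$ and no further. If in
addition no single coupling is large, the double logarithm survives for every
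choice of patterns. Eq.~(\ref{cdl}) serves only for comparison and is not used
in the proofs.

Less is known about chosen couplings than about random ones. Orthogonal patterns
with many spurious memories were constructed in \cite{br} for the ferromagnetic
model. Spink \cite{spink} proved that a two spin Hamiltonian has at most
$\binom{N}{\lfloor N/2\rfloor}$ strict local minima, which bounds the entropy by
$\ln2$. The closest results we know are the Littlewood--Offord inequalities of
Hal\'asz \cite{hal} and of Ferber, Jain and Zhao \cite{fjz}. The latter show
that, if $kp$ vectors in $\R^p$ split into an even number $k$ of bases, a random
signed sum takes any given value with probability at most
$[2^{-k}\binom{k}{k/2}]^p$. They also treat Euclidean balls, with an unspecified
constant. Metastability does not confine the signed sum to a point or to a
prescribed small ball, and these inequalities yield neither the constant $\pi/8$
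nor the double logarithm.

We consider Ising spins $S_1,\dots,S_N$ with the Hamiltonian
\begin{equation}
H=-\frac12\sum_{ij}J_{ij}S_iS_j-\sum_ih_iS_i,\qquad
J=\Id-2\Pi,\qquad \Pi_{ij}=\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu .
\end{equation}
The $p=\alpha'N\ge1$ patterns $\xi^\mu$ are orthonormal in $\R^N$. Every
symmetric orthogonal matrix other than the identity has this form. We describe
the patterns by the two numbers
\begin{equation}
\delta=\frac1p\sum_i\Pi_{ii}^2,\qquad
\kappa=\frac1p\sum_{ij}\frac{\Pi_{ij}^4}{\Pi_{ii}\Pi_{jj}},
\end{equation}
where indices with $\Pi_{ii}=0$ are omitted. Since
$\sum_i\Pi_{ii}=\sum_{ij}\Pi_{ij}^2=p$ and $\Pi_{ij}^2\le\Pi_{ii}\Pi_{jj}$, one
has $\alpha'\le\delta\le\kappa\le1$.

We call $\Pi_{ii}$ the load of spin $i$, so that $\delta=\alpha'$ exactly when
all loads are equal. By asymptotically equal loads we mean
$\delta/\alpha'\to1$. Some condition on the loads is needed, because patterns
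which are coordinate vectors leave all spins free. For equal loads,
$\kappa\le\alpha'+\max_{i\ne j}\Pi_{ij}^2/\alpha'^2$, so $\kappa$ is close to
$\alpha'$ when the individual couplings are small. For the random patterns of
\cite{cdl}, both $\delta$ and $\kappa$ tend to $\alpha'$ as $N\to\infty$.

A configuration is metastable if no single spin flip lowers $H$, and strictly
metastable if every flip raises it. We write $N_{MS}$ for the number of
metastable configurations. Our upper bounds apply to $N_{MS}$, while our lower
bounds count only strict states, so the treatment of ties does not matter.
Throughout, $C$ and the constants in $O(\cdot)$ are absolute unless stated
otherwise.

\section{Maximal Number of Metastable States}

In this section we prove the following bound, which is uniform in $N$ and $p$.

\begin{theorem}\label{t1}
There is an absolute constant $\delta_0>0$ such that, for all orthonormal
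patterns with $\delta\le\delta_0$ and all fields,
\begin{equation}
\frac{\ln N_{MS}}{N}\le\ln2-\frac{\alpha'}2
\left[\ln\frac{\pi}{8\delta}-\frac{C}{\ln(1/\delta)}\right].
\end{equation}
\end{theorem}

Let $v_i=(\xi_i^1,\dots,\xi_i^p)\in\R^p$. A spin with $v_i=0$ is decoupled and
contributes a factor of at most two, so we may discard it. Put
\[
a_i=|v_i|,\qquad u_i=v_i/a_i,\qquad w_i=a_i^2/p,\qquad
z[i]=\langle u_i,z\rangle\quad(z\in\R^p).
\]
Orthonormality means that $\sum_ia_i^2z[i]^2=|z|^2$, and hence $\sum_iw_i=1$.
For a set $A$ of spins we write $w(A)=\sum_{i\in A}w_i$ and
$a(A)=\sum_{i\in A}a_i$. In terms of the overlap vector $x=x(S)=\sum_iS_iv_i$
one has $H=|x|^2-\sum_ih_iS_i-N/2$. With $\theta_i=h_i/(2a_i)$, the
configuration $S$ is therefore metastable if and only if
\begin{equation}
S_i\,(x[i]-\theta_i)\le a_i\qquad\text{for all }i.
\label{stab}
\end{equation}

We use the scales
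\[
\ell=\sqrt\delta,\qquad L=\ln(1/\ell),\qquad b=\ell/L,\qquad
a_*=\ell L,\qquad R=\ell L^2,
\]
and take $L$ larger than a suitable absolute constant. Set
$I=\{i:a_i\le a_*\}$ and $T_i=2a_i+2b$. From $\sum_iw_ia_i^2=\ell^2$ we get
\begin{equation}
w(I^c)\le L^{-2},\qquad \sum_iw_iT_i^2\le4\ell^2(1+1/L)^2 .
\label{scales}
\end{equation}

Let $D=\ln(2^N/N_{MS})$. Theorem~\ref{t1} is immediate if $D>2pL$, so we assume
$D\le2pL$. Let $\U$ be the uniform measure on all configurations and $\M$ the
uniform measure on the metastable ones. Then $\M\le e^{D}\U\le e^{2pL}\U$
pointwise.

We denote differential or Shannon entropy by $\Ent$, and relative entropy by
$\KL$. Ball's form of the Brascamp--Lieb inequality \cite{ball} states that, for
non-negative integrable functions $f_i$ on $\R$,
\begin{equation}
\int_{\R^p}\prod_if_i(z[i])^{a_i^2}\,dz\le\prod_i\Big(\int_\R f_i\Big)^{a_i^2}.
\label{bl}
\end{equation}
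Let the $f_i$ be probability densities and $Y$ a random vector of finite
entropy. Eq.~(\ref{bl}) and the positivity of relative entropy give
\begin{equation}
\Ent(Y)\le-p\sum_iw_i\,\E\ln f_i(Y[i]).
\label{ble}
\end{equation}

The main step replaces the count by the entropy of a continuous vector.

\begin{lemma}\label{red}
If $\delta$ is small enough and $D\le2pL$, there is a random vector $Z\in\R^p$
with bounded density and $\E|Z|^2\le CpL$ such that, writing
$\eta_i=\mathbb P(|Z[i]-\theta_i|>T_i)$,
\begin{align}
\sum_{i\in I}w_i\eta_i&\le\ell^2L^{14},\label{conf}\\
D&\ge\frac p2\ln(2\pi)-\Ent(Z)-\frac{Cp}{L}.\label{def}
\end{align}
\end{lemma}

The difficulty is that the values of $x$ may form a lattice with a spacing as
large as the $a_i$. For a true lattice one would attach a Voronoi cell to each
point and compare volumes. We obtain a substitute for this cell from a short
zero temperature dynamics.

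\begin{proof}
\emph{Step 1: most local fields are small.} We have
$\E_\U e^{\langle z,x\rangle}\le e^{|z|^2/2}$. Averaging over a Gaussian $z$ of
covariance $\Id/2$ gives $\E_\U e^{|x|^2/4}\le2^{p/2}$. Thus
$\E_\M e^{|x|^2/4}\le e^{3pL}$, and
\begin{equation}
\E_\M|x|^2\le12pL,\qquad \M(|x|>L\sqrt p)\le\ell^2 .
\label{size}
\end{equation}
We shall twice use the inequality
\begin{equation}
\tfrac12e^{s/4}(1+e^{-s})=e^{-s/4}\cosh(s/2)\le1\qquad(0\le s\le1).
\label{coin}
\end{equation}

The ball of radius $L\sqrt p$ has a net of mesh $\ell b\sqrt p$ with at most
$(3L^2/\ell^2)^p\le e^{3pL}$ points. For a net point $z$ let
\[
A(z)=\{i\in I:|z[i]-\theta_i|>a_i+b/2\},
\]
and let $A'(z,S)$ be the set of $i\in A(z)$ with $S_i=\sign(z[i]-\theta_i)$.

Suppose that $S$ is metastable and $|x-z|\le\ell b\sqrt p$. The set
$A_0=\{i:|x[i]-z[i]|>b/2\}$ has $w(A_0)\le4\ell^2$, and by Eq.~(\ref{stab}) it
contains $A'(z,S)$. Moreover
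\[
V_0:=\{i\in I:|x[i]-\theta_i|>a_i+b\}\subseteq A(z)\cup A_0 .
\]
For fixed $z$, Eq.~(\ref{coin}) with $s=a_i^2/a_*^2$ gives
\[
\E_\U\exp\Big[\frac{p}{a_*^2}\Big(\frac{w(A(z))}4-w(A'(z,S))\Big)\Big]\le1 .
\]
Hence $\U(w(A'(z,S))\le4\ell^2)\le e^{-7pL}$ whenever $w(A(z))\ge32a_*^2L$.
Summing over the net and passing to $\M$ leaves a probability of at most
$e^{-2pL}\le\ell^2$. Together with Eq.~(\ref{size}) this gives
\begin{equation}
\E_\M\,w(V_0)\le32a_*^2L+6\ell^2\le33\ell^2L^3 .
\label{v0}
\end{equation}

\emph{Step 2: the dynamics.} Let $t\in\R^p$ be a centred Gaussian vector of
covariance $R^2\Id$, independent of $S$. We let a configuration $S'$ evolve from
$S'=S$ and follow
\[
y=x(S')-x(S)-t,\qquad V(y)=\{i\in I:|y[i]|>a_i+b\}.
\]
Each $i\in I$ carries an independent Poisson clock of rate $a_i$. We keep a set
$Q$ of inspected spins, which is initially empty. If the clock of $i$ rings
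while $i\in V(y)\setminus Q$, we add $i$ to $Q$ and set $S'_i=-\sign y[i]$. The
process is frozen once
\[
a(Q)\ge B:=|t|^2/b+16pa_*L .
\]
Thus $a(Q)\le2B$ at all times, and $\E B\le2p\ell L^5$. We read off $S'$ at an
independent time which is uniform on $[0,\tau]$, where $\tau=1/(\ell L^8)$.

Let $F\subseteq Q$ be the set of spins which actually flip. A flip lowers
$|y|^2$ by $4a_i(|y[i]|-a_i)\ge4a_ib$. Therefore $|y|\le|t|$ and
$a(F)\le|t|^2/(4b)$.

The process makes no use of $S_i$ before $i$ enters $Q$. If $S$ has law $\U$,
each inspection therefore causes a flip with conditional probability $1/2$. By
Eq.~(\ref{coin}), $\exp[(a(Q)/4-a(F))/a_*]$ is then a supermartingale. At
freezing it is at least $e^{4pL}$, so freezing has probability at most
$e^{-4pL}$. If $S$ has law $\M$, this probability is at most
$e^{-2pL}\le\ell^2$.

Now take $S$ with law $\M$. Until freezing, $a(Q)$ increases at the mean rate
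$\sum_{i\in V(y)\setminus Q}a_i^2=p\,w(V(y)\setminus Q)$. Also
$w(Q)\le a_*a(Q)/p$. At the uniform reading time we thus have
\begin{equation}
\E\,w(V(y))\le\ell^2+\frac{2\E B}{p\tau}+\frac{2a_*\E B}{p}\le5\ell^2L^{13}.
\label{vy}
\end{equation}
Define
\[
Z=x(S')-t=x(S)+y .
\]
Its density is bounded because $S'$ takes finitely many values, and
$\E|Z|^2\le CpL$ by Eq.~(\ref{size}). If $i\in I$ lies in neither $V_0$ nor
$V(y)$, then $|Z[i]-\theta_i|\le T_i$. Eqs.~(\ref{v0}) and (\ref{vy}) therefore
prove Eq.~(\ref{conf}).

\emph{Step 3: the dynamics loses little entropy.} Fix $t$ and let $P_t$ be the
Markov kernel taking $S$ to $S'$. Let $f$ be the density of $\U P_t$ with
respect to $\U$. We bound the moments of $f$ by overlaps of independent runs, in
the spirit of the second moment proof of the spread lemma \cite{mnsz}.

Given the history of a run started from $\U$, the output is uniform on a subcube
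in which the spins of $Q$ are fixed. So $f$ is an average of functions
$2^{|Q|}\mathbf 1_{\rm subcube}$, and with $r$ independent runs
\[
\E_\U f^r\le\E\,2^{\sum_j|Q_j|-|\bigcup_jQ_j|}
=\E\prod_{j=2}^r2^{|Q_j\cap(Q_1\cup\dots\cup Q_{j-1})|}.
\]
A spin can belong to $Q_j$ only if its clock in run $j$ rings before time
$\tau$. For a fixed set $A$ this gives
$\E\,2^{|Q_j\cap A|}\le\prod_{i\in A}(1+a_i\tau)\le e^{\tau a(A)}$. Since
$a(Q_1\cup\dots\cup Q_{j-1})\le2(j-1)B$, we obtain
\[
\ln\E_\U f^r\le r(r-1)\tau B .
\]

Let $D_t=\KL(\M P_t\|\U)$. The bound $\M P_t\le e^Df\,\U$ and the Gibbs
variational principle give
\[
D_t\le D+\E_{\M P_t}\ln f\le D+\frac1r\big(D_t+\ln\E_\U f^r\big).
\]
Hence $D_t\le rD/(r-1)+r\tau B$. Taking $r=\lceil L^2\rceil$ and averaging over
$t$, we find
\begin{equation}
\E D_t\le D+Cp/L .
\label{cost}
\end{equation}

\emph{Step 4: comparison with a volume.} Let $\M'$ be the unconditional law of
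$S'$. Given $S'$, the vectors $Z$ and $-t$ differ by a translation. The chain
rule therefore gives
\begin{equation}
\E D_t=\KL(\M'\|\U)+\Ent(t)-\Ent(t\,|\,S')
\ge\KL(\M'\|\U)+\Ent(t)-\Ent(Z).
\label{chain}
\end{equation}

Let $g$ be an independent centred Gaussian vector of covariance $a_*^2\Id$. As
in \cite{ball}, Fourier inversion and Eq.~(\ref{bl}) bound the density of
$x(S)+g$ under $\U$ by
\[
(2\pi)^{-p}\prod_i\Big(\int_\R|\cos a_is|^{1/a_i^2}
e^{-a_*^2s^2/2}\,ds\Big)^{a_i^2}.
\]
Since $\cos s\le e^{-s^2/2}$ for $|s|\le\pi/2$, the function
$|\cos a_is|^{1/a_i^2}$ has integral at most $\sqrt{2\pi}$ over one period. The
$i$th integral is thus at most
\[
\sqrt{2\pi}\Big(1+2\sum_{n\ge1}e^{-\pi^2a_*^2n^2/(8a_i^2)}\Big)
\le\sqrt{2\pi}\,(1+2a_i/a_*).
\]
As $\sum_ia_i^3\le p\ell$, the density is at most $(2\pi)^{-p/2}e^{2p/L}$. Put
$Y=x(S')+g=t+g+Z$. The data processing inequality yields
\begin{equation}
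\KL(\M'\|\U)\ge\frac p2\ln(2\pi)-\Ent(Y)-\frac{2p}L .
\label{dp}
\end{equation}

It remains to compare $\Ent(Y)$ with $\Ent(t)$. Let $\phi_\sigma$ be the centred
Gaussian density of variance $\sigma^2$. We apply Eq.~(\ref{ble}) with
\[
f_i(s)=(1-L^{-2})\phi_R(s-\theta_i)+L^{-2}\phi_L(s).
\]
We keep only the first term of $f_i$ when $|Z[i]-\theta_i|\le T_i$, and only the
second otherwise. In the first case
$|Y[i]-\theta_i|\le|t[i]|+|g[i]|+T_i$. By Minkowski's inequality and
Eq.~(\ref{scales}),
\[
\frac{\Ent(Y)}p\le\ln(\sqrt{2\pi}R)+\frac{(R+a_*+2\ell+2b)^2}{2R^2}
+\frac2{L^2}+\ln\frac{L^3}{R}\sum_iw_i\eta_i+\frac{\E|Y|^2}{2pL^2}.
\]
Here $\ln(L^3/R)\le2L$ and $\E|Y|^2\le CpL$, while
$\sum_iw_i\eta_i\le2L^{-2}$ by Eqs.~(\ref{scales}) and (\ref{conf}). The second
term is $1/2+O(1/L)$. Thus $\Ent(Y)\le\Ent(t)+Cp/L$. With
Eqs.~(\ref{cost})--(\ref{dp}) this proves Eq.~(\ref{def}).
\end{proof}

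\begin{proof}[Proof of Theorem~\ref{t1}]
Apply Eq.~(\ref{ble}) to $Z$, with
\[
f_i(s)=\frac{1-L^{-2}}{2T_i}\mathbf 1_{|s-\theta_i|\le T_i}+L^{-2}\phi_L(s).
\]
Splitting as above and using $T_i\ge2b$, we get
\[
\frac{\Ent(Z)}p\le\sum_iw_i\ln(2T_i)+\frac2{L^2}+2L\sum_iw_i\eta_i
+\frac{\E|Z|^2}{2pL^2}\le\ln(4\ell)+\frac CL .
\]
The last step uses Jensen's inequality and Eq.~(\ref{scales}). Eq.~(\ref{def})
now gives $D\ge\frac p2\ln\frac{2\pi}{16\delta}-Cp/L$, which is the theorem.
\end{proof}

\section{The Double Logarithm}

We next show that the bound improves when $\kappa$ is small.

\begin{theorem}\label{t2}
There is an absolute constant $\kappa_0>0$ such that, for all orthonormal
patterns with $\kappa\le\kappa_0$ and all fields,
\begin{equation}
\frac{\ln N_{MS}}N\le\ln2-\frac{\alpha'}2\left[\ln\left(\frac1{2e\delta}
\ln\frac1\kappa\right)-C\,\frac{\ln\ln(1/\kappa)}{\ln(1/\kappa)}\right].
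\label{eqt2}
\end{equation}
\end{theorem}

Every configuration with $x(S)=z$ is metastable in the field $\theta_i=z[i]$.
The theorem therefore also bounds the probability of any single value of a random
signed sum by $[C\delta/\ln(1/\kappa)]^{p/2}$. When $\delta$ and $\kappa$ are of
order $1/k=p/N$, this improves the bound of \cite{fjz} quoted above by a factor
$(C/\ln k)^{p/2}$.

We need a volume estimate for an intersection of slabs. Eq.~(\ref{bl}) gives
Ball's bound $\vol\{z:|z[i]|\le1\text{ for all }i\}\le2^p$, and an angle dependent
refinement appears in \cite{vu}. In the other direction, an intersection of $kp$
such slabs has volume at least $(C\ln k)^{-p/2}$ for $k\ge2$ \cite{glu,bp}. The
next lemma gives an upper bound of this second order when $\kappa$ is of order
$1/k$. The idea is the familiar one that most marginals of a convex body are
nearly Gaussian \cite{kla}. A nearly Gaussian variable fits into a slab only if
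its variance is small. We combine Stein's characterization of the Gaussian
\cite{stein} with the iteration of the Poincar\'e inequality used in higher order
concentration \cite{gs}.

\begin{lemma}\label{vol}
Let $u_j$ be finitely many unit vectors in $\R^p$, and let $c_j,T_j,T>0$ satisfy
\[
\sum_jc_j\le p,\qquad\sum_jc_jT_j^2\le pT^2,\qquad
\sum_{j,j'}c_jc_{j'}\langle u_j,u_{j'}\rangle^4\le pe^{-K},
\]
where $K$ exceeds a suitable absolute constant. Let $W$ be a subspace of
dimension $d\ge1$ on which the form $\Sigma(z)=\sum_jc_jz[j]^2$ is at least
$|z|^2/2$. Then $\mathcal K=\{z\in W:|z[j]|\le T_j\text{ for all }j\}$ satisfies
\[
\ln\vol_d\mathcal K\le\frac d2\ln\frac{\pi eT^2}{K}-\frac12\ln\det\Sigma|_W
+\frac{p-d}2+Cp\,\frac{\ln K}K .
\]
\end{lemma}

\begin{proof}
Let $M^2=2K-40\ln K$. We first consider a symmetric real random variable $X$ with
variance one and $|X|\le M$. Put $\Lambda(s)=\ln\E\cosh(sX)$, so that
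$0\le\Lambda'(s)\le M$ for $s\ge0$. Let $\beta$ be the smallest positive root of
$\beta-\Lambda'(\beta)=1/M$. It exists and is at most $M+1/M$. Since
$\Lambda'(s)\ge s-1/M$ on $[0,\beta]$,
\[
\Lambda(\beta)-\beta M\ge\frac{\beta^2}2-\beta\Big(M+\frac1M\Big)
\ge-\frac{M^2+3}2 .
\]
The odd function $\psi(s)=\beta e^{\Lambda(\beta)}s-\sinh(\beta s)$ satisfies
\[
\E\psi'(X)=0,\qquad\E X\psi(X)=\frac{e^{\Lambda(\beta)}}M,\qquad
\E\psi'''(X)^2\le\beta^6e^{\Lambda(\beta)+\beta M}.
\]
Using $\beta\le2M$, we deduce that
\begin{equation}
\frac{\E X\psi(X)}{(\E\psi'''(X)^2)^{1/2}}\ge\frac{e^{-M^2/4}}{20M^4}
\ge\frac{K^8e^{-K/2}}{80}.
\label{stein}
\end{equation}

By scaling we may take $T=1$. Let $z$ have density proportional to
$e^{-|z|^2/(2K)}$ on $\mathcal K$. This law is symmetric. As a Gaussian restricted
to a convex set, it obeys the Poincar\'e inequality
$\mathrm{Var}\,\varphi\le K\,\E|\nabla\varphi|^2$ for smooth $\varphi$ \cite{bl}.
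In particular $\E|z|^2\le Kp$.

Let $\sigma_j^2=\E z[j]^2$, and call $j$ wide if $M\sigma_j>T_j$. For a wide $j$
we apply Eq.~(\ref{stein}) to $X=z[j]/\sigma_j$. After rescaling we obtain a
smooth odd function $\psi_j$ with
\[
\E\psi_j'(z[j])=0,\qquad\E\psi_j'''(z[j])^2=1,\qquad
\E z[j]\psi_j(z[j])\ge\sigma_j^4K^8e^{-K/2}/80 .
\]
Consider the vector field $\Phi(z)=\sum_{\rm wide}c_j\psi_j(z[j])u_j$. Both
$\Phi$ and its second derivatives are odd, and so have mean zero. Its first
derivatives have mean zero by the choice of $\psi_j$. We may therefore apply the
Poincar\'e inequality three times, component by component. Restricting
derivatives to $W$ only decreases their norm, so
\[
\E|\Phi|^2\le K^3\,\E\Big|\sum_{\rm wide}c_j\psi_j'''(z[j])\,
u_j^{\otimes4}\Big|^2
\le K^3\sum_{j,j'}c_jc_{j'}\langle u_j,u_{j'}\rangle^4\le K^3pe^{-K}.
\]
It follows that
\[
\frac{K^8e^{-K/2}}{80}\sum_{\rm wide}c_j\sigma_j^4\le\E\langle z,\Phi\rangle
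\le pK^2e^{-K/2}.
\]
By the Cauchy--Schwarz inequality, $\sum_{\rm wide}c_j\sigma_j^2\le9pK^{-3}$. The
other indices have $\sigma_j\le T_j/M$, and hence
\[
\E\Sigma(z)\le\frac p{M^2}+\frac{9p}{K^3}
\le\frac p{2K}\Big(1+C\frac{\ln K}K\Big).
\]

On $\mathcal K$ we have $|z|^2\le2\Sigma(z)\le2p$, so the density of $z$ varies by
a factor of at most $e^{p/K}$. Since Gaussians maximize entropy at a given second
moment,
\[
\ln\vol_d\mathcal K\le\Ent(z)+\frac pK
\le\frac d2\ln\frac{2\pi e\,\E\Sigma(z)}d-\frac12\ln\det\Sigma|_W+\frac pK .
\]
The lemma follows from $d\ln(p/d)\le p-d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Since $\delta\le\kappa$, the number $L$ is large and $\ln(1/\kappa)\le2L$. The
claim is again immediate if $D>2pL$. Otherwise let $Z$ be given by
Lemma~\ref{red}. This vector violates a few of the slab constraints. We sample the
constraints, so that the list of violated ones has small entropy.

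Let $m=\lceil\ell^{-2}L^{-16}\rceil$ and $n=mp$. Draw $i_1,\dots,i_n$
independently with the probabilities $w_i$, and put
$\Sigma_0=m^{-1}\sum_ju_{i_j}u_{i_j}^T$, which has mean $\Id$. By Markov's
inequality, each of the following bounds fails with probability at most $1/10$:
\begin{align*}
\|\Sigma_0-\Id\|_{HS}^2&\le10p/m,&
m^{-2}\sum_{j,j'}\langle u_{i_j},u_{i_{j'}}\rangle^4&\le10p(\kappa+1/m),\\
\#\{j:i_j\notin I\}&\le10n/L^2,&
\sum_{j:\,i_j\in I}\eta_{i_j}&\le10n\ell^2L^{14}.
\end{align*}
The same is true of
\[
\frac1n\sum_{j:\,i_j\in I}T_{i_j}^2\le T^2:=4\ell^2(1+3/L).
\]
Indeed, each term is at most $16\ell^2L^2$, so Eq.~(\ref{scales}) and Chebyshev's
inequality bound the failure probability by $64L^6/m$. We fix a sample with all
five properties.

Set $K=\ln(1/\kappa)-17\ln\ln(1/\kappa)$. For small $\kappa$ we have
$1/m\le\delta\ln^{16}(1/\delta)\le\kappa\ln^{16}(1/\kappa)$, and so
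$10(\kappa+1/m)\le e^{-K}$.

Let $G$ be the random set of $j$ for which $i_j\in I$ and
$|Z[i_j]-\theta_{i_j}|\le T_{i_j}$. With $\eta=10\ell^2L^{14}$, subadditivity and
concavity of entropy give
\[
\Ent(G)\le n\eta\ln(e/\eta)\le Cp/L .
\]
Put $\Sigma=m^{-1}\sum_{j\in G}u_{i_j}u_{i_j}^T$, and let $\rho$ be the trace of
the positive part of $\Id-\Sigma$. Then
\[
\rho\le\sqrt p\,\|\Id-\Sigma_0\|_{HS}+(n-|G|)/m,\qquad\text{so}\qquad
\E\rho\le Cp/L^2 .
\]
Let $W$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $1/2$,
and let $d=\dim W$. Both $p-d$ and $-\ln\det\Sigma|_W$ are at most $2\rho$.

We now condition on the value of $G$. By comparison with a Gaussian of variance
$L^2$, the component of $Z$ orthogonal to $W$ has entropy at most
\[
(p-d)\ln(\sqrt{2\pi}L)+\frac{\E(|Z|^2\,|\,G)}{2L^2}.
\]
Given this component too, the component in $W$ lies in an intersection
$\mathcal K'$ of translated slabs with half widths $T_{i_j}$, $j\in G$. The set
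$(\mathcal K'-\mathcal K')/2$ lies in the intersection $\mathcal K$ of the
corresponding centred slabs. Hence $\vol_d\mathcal K'\le\vol_d\mathcal K$ by the
Brunn--Minkowski inequality. Lemma~\ref{vol} applies to $\mathcal K$ with
$c_j=1/m$. If $d=0$ this contribution is absent.

We add these contributions and average over $G$. Since
$|\ln(\pi eT^2/K)|\le3L$ and $K\le2L$,
\begin{align*}
\Ent(Z)&\le\Ent(G)+\frac p2\ln\frac{\pi eT^2}K+CL\,\E\rho
+\frac{\E|Z|^2}{2L^2}+Cp\,\frac{\ln K}K\\
&\le\frac p2\ln\frac{4\pi e\delta}{\ln(1/\kappa)}+Cp\,\frac{\ln K}K .
\end{align*}
Substitution in Eq.~(\ref{def}) gives Eq.~(\ref{eqt2}).
\end{proof}

\section{Examples and Lower Bounds}

We now test the two bounds. Part (i) below attains Theorem~\ref{t1}, and part (ii)
will match Theorem~\ref{t2} up to a constant inside the bracket. Part (iii) shows
that orthonormality and nearly equal loads do not force exponentially many states
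in zero field.

\begin{theorem}\label{t3}
\leavevmode
\begin{enumerate}
\item[(i)] Let $k\ge4$ and $p$ be even, and $N=kp$. There are orthonormal patterns
with $\delta\le\alpha'(1+15\alpha')$ which have, in zero field, at least
$(p/2+1)^{-2}\big[2\binom{k}{k/2-1}\big]^p$ strictly metastable states.
\item[(ii)] Suppose that all loads equal $\alpha'$ and that the $v_i$ take at most
$kp$ distinct values, for some real $k\ge2$. In some field there are then at least
$2^N[\alpha'/(2e^5\ln k)]^{p/2}$ strictly metastable states.
\item[(iii)] Let $k\ge3$ be odd, $p\ge1$ and $N=kp$. There are orthonormal patterns,
with all loads arbitrarily close to $\alpha'$, for which $N_{MS}\le2^k$ in zero
field.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Divide the spins into $p$ blocks of size $k$. Give one spin in each block the
weight $n_i=2$ and the others the weight $n_i=1$. Let $e_\mu\in\R^N$ equal $n_i$ on
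block $\mu$ and vanish elsewhere, so that $|e_\mu|^2=k+3$. As patterns take an
orthonormal basis of the $p$-dimensional space spanned by $(1,\dots,1)$ and the
differences $e_\mu-e_{\mu'}$. The differences are orthogonal to $(1,\dots,1)$, so
\[
\Pi_{ii}=\frac1{kp}+\Big(1-\frac1p\Big)\frac{n_i^2}{k+3},\qquad
\frac{n_i}{k+3}<\Pi_{ii}\le\frac{n_i^2}k .
\]
In particular $\delta\le(k+15)/k^2$.

Let $y_\mu=\langle e_\mu,S\rangle$. Suppose that every $y_\mu$ is $\pm1$, that
$\sum_\mu y_\mu=0$, and that the spins of weight two sum to zero. Then
$\sum_iS_i=0$ and $\Pi S=\sum_\mu y_\mu e_\mu/(k+3)$. Hence
$|(\Pi S)_i|=n_i/(k+3)<\Pi_{ii}$. As $(\Pi S)_i=a_ix[i]$ and $\Pi_{ii}=a_i^2$,
Eq.~(\ref{stab}) holds strictly.

A block has
$2\big[\binom{k-1}{k/2-1}+\binom{k-1}{k/2-2}\big]=2\binom k{k/2-1}$ configurations
with $y_\mu=\pm1$. Over half of the blocks, the two sums which must vanish take at
most $(p/2+1)^2$ pairs of values. Opposite pairs are equally frequent. Matching
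the two halves and applying the Cauchy--Schwarz inequality gives the stated count.

(ii) Take $\theta_i=t[i]$, with $t$ a standard Gaussian vector in $\R^p$. A
configuration is strictly metastable whenever $t-x(S)$ lies in
$\mathcal K=\{z:|z[i]|<\sqrt{\alpha'}\text{ for all }i\}$. Let $\gamma_\sigma$ be
the centred Gaussian measure of covariance $\sigma^2\Id$, and choose
$\sigma^2=\alpha'/(2\ln k)\le1$. The symmetry of $\mathcal K$ and a comparison of
densities give
\[
\gamma_1(x+\mathcal K)\ge e^{-|x|^2/2}\gamma_1(\mathcal K)
\ge e^{-|x|^2/2}\sigma^p\gamma_\sigma(\mathcal K).
\]
By \v Sid\'ak's inequality \cite{sid}, the centred Gaussian measure of an
intersection of symmetric slabs is at least the product of their measures. Each
slab here has measure at least $1-1/k$, so
$\gamma_\sigma(\mathcal K)\ge(1-1/k)^{kp}\ge e^{-2p}$. Jensen's inequality gives
$\E_\U e^{-|x|^2/2}\ge e^{-p/2}$. The number of strict states, averaged over $t$,
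is therefore at least $2^Ne^{-5p/2}\sigma^p$.

(iii) Again use $p$ blocks of size $k$, and now let $e_\mu$ be the indicator of
block $\mu$. Choose $c\in\R^k$ with zero sum, $(k+1)/2$ positive entries and
$(k-1)/2$ negative entries. Let $c^{(\mu)}$ be a copy of $c$ on block $\mu$, with
$c^{(p+1)}=0$. The vectors $e_\mu+\epsilon^\mu c^{(\mu+1)}$ are exactly
orthogonal, and we normalize them to obtain the patterns. The loads tend to $1/k$
as $\epsilon\downarrow0$. With $y_\mu=\langle e_\mu,S\rangle$,
\[
H+\frac N2=\sum_{\mu=1}^p
\frac{\big(y_\mu+\epsilon^\mu\langle c^{(\mu+1)},S\rangle\big)^2}
{k+\epsilon^{2\mu}|c^{(\mu+1)}|^2}.
\]
For small $\epsilon$ a metastable state has all $y_\mu=\pm1$, since otherwise
flipping a majority spin of some block lowers $H$. In such a state, flipping a
majority spin $i$ of block $\mu+1$ changes $H$ by
\[
-\frac4k\,\epsilon^\mu y_\mu y_{\mu+1}c^{(\mu+1)}_i+O(\epsilon^{\mu+1}),
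\]
where the error depends on $k$ and $c$. So $y_\mu y_{\mu+1}c_i^{(\mu+1)}<0$ at all
$(k+1)/2$ majority sites. These must then be the sites where $c$ is positive, and
$y_{\mu+1}=-y_\mu$. The first block thus determines all the others.
\end{proof}

By Stirling's formula, the patterns in (i) have, as $p\to\infty$, an entropy per
spin of at least
\[
\ln2-\frac{\alpha'}2\Big[\ln\frac\pi{8\alpha'}+O(\alpha')\Big].
\]
The constant $\pi/8$ in Theorem~\ref{t1} is therefore optimal, even for strict
states in zero field. Combining Theorem~\ref{t2} with (ii), for $k=1/\alpha'$,
gives the following.

\begin{corollary}
Suppose that $\Pi_{ii}=\alpha'$ for all $i$ and $|\Pi_{ij}|\le\alpha'^{3/2}$ for
$i\ne j$, so that $\kappa\le2\alpha'$. As $\alpha'\to0$, uniformly over such
patterns,
\[
-3\alpha'\le\max_h\frac{\ln N_{MS}}N-\left[\ln2-\frac{\alpha'}2
\ln\Big(\frac2{e\alpha'}\ln\frac1{\alpha'}\Big)\right]
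\le\alpha'\ln2+o(\alpha').
\]
\end{corollary}

At fixed $\alpha'$ and large $N$, these assumptions hold for every model with
equal loads whose off-diagonal couplings tend uniformly to zero. For an example
without disorder, take a large prime $N\equiv1\pmod{2k}$. Let $\Pi$ project onto
the Fourier modes whose frequencies are non-zero $k$th powers modulo $N$. This
matrix is real, its diagonal is constant, and the evaluation of the modulus of
Gauss sums gives $|\Pi_{ij}|\le N^{-1/2}$ for $i\ne j$.

One may also replace each $v_i$ of such a model by $m$ copies of $v_i/\sqrt m$.
This divides $\delta$ and $\alpha'$ by $m$, and changes neither $\kappa$ nor the
number of distinct vectors. By (ii), the bracket in Eq.~(\ref{eqt2}) is then
still correct up to an additive constant in the best field. The double logarithm
is thus governed by $\kappa$, even when $\kappa$ is much larger than $\delta$.

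\section{Conclusions}

For a small fraction $\alpha'$ of repulsive orthonormal patterns with
asymptotically equal loads, we have bounded the entropy of metastable states up to
an error $o(\alpha')$, and attained the bound when $1/\alpha'$ is an even integer.
The term $\frac{\alpha'}2\ln(1/\alpha')$ of Eq.~(\ref{cdl}) is lost whatever
patterns and fields are chosen. The double logarithm can be avoided by grouping
the spins into strongly coupled blocks. For equal loads and small individual
couplings it is always lost as well, with or without disorder.

Two questions remain open for small couplings. Our upper bound exceeds the random
value by $\alpha'\ln2$. This comes from the doubling of the slabs in
Lemma~\ref{red}, which Theorem~\ref{t3}(i) shows to be necessary for blocks. We do
not know whether it is necessary for small $\kappa$. Also, the lower bound in the
corollary needs a suitable field. We do not know whether small couplings force
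exponentially many metastable states in zero field.

\begin{thebibliography}{99}
\bibitem{te} F.~Tanaka and S.F.~Edwards, J. Phys. F {\bf 10}, 2769 (1980).
\bibitem{bm} A.J.~Bray and M.A.~Moore, J. Phys. C {\bf 13}, L469 (1980).
\bibitem{adlo} L.~Addario-Berry, L.~Devroye, G.~Lugosi and R.I.~Oliveira,
J. Math. Phys. {\bf 60}, 043301 (2019).
\bibitem{mw} B.~McKenna and Q.~Wu, \emph{A simple approach to the complexity of
mean field Ising spin glasses}, arXiv:2611.08374.
\bibitem{gar} E.~Gardner, J. Phys. A {\bf 19}, L1047 (1986).
\bibitem{papo} G.~Parisi and M.~Potters, J. Phys. A {\bf 28}, 5267 (1995).
\bibitem{dgg} M.~Degli Esposti, C.~Giardin\`a and S.~Graffi, \emph{Energy
landscape statistics of the random orthogonal model}, arXiv:cond-mat/0207681.
\bibitem{mpr} E.~Marinari, G.~Parisi and F.~Ritort, J. Phys. A {\bf 27}, 7647
(1994).
\bibitem{cdl} R.~Cherrier, D.S.~Dean and A.~Lef\`evre, \emph{The number of
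metastable states in the generalized random orthogonal model},
arXiv:cond-mat/0212246.
\bibitem{br} J.~Bruck and V.P.~Roychowdhury, IEEE Trans. Inform. Theory
{\bf 36}, 393 (1990).
\bibitem{spink} H.~Spink, \emph{Local maxima of quadratic Boolean functions},
arXiv:1310.1570.
\bibitem{hal} G.~Hal\'asz, Period. Math. Hungar. {\bf 8}, 197 (1977).
\bibitem{fjz} A.~Ferber, V.~Jain and Y.~Zhao, \emph{On the number of Hadamard
matrices via anti-concentration}, arXiv:1808.07222.
\bibitem{ball} K.~Ball, \emph{Volumes of sections of cubes and related problems},
Lecture Notes in Math. {\bf 1376}, 251 (1989).
\bibitem{mnsz} E.~Mossel, J.~Niles-Weed, N.~Sun and I.~Zadik, \emph{A second
moment proof of the spread lemma}, arXiv:2209.11347.
\bibitem{vu} Vu Khac Ky, \emph{Maximal sections of the cube}, arXiv:2611.30144.
\bibitem{glu} E.D.~Gluskin, Math. USSR Sbornik {\bf 64}, 85 (1989).
\bibitem{bp} K.~Ball and A.~Pajor, Proc. Amer. Math. Soc. {\bf 110}, 225 (1990).
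\bibitem{kla} B.~Klartag, Invent. Math. {\bf 168}, 91 (2007).
\bibitem{stein} C.~Stein, Proc. Sixth Berkeley Symp. Math. Statist. Probab.
{\bf 2}, 583 (1972).
\bibitem{gs} F.~G\"otze and H.~Sambale, \emph{Higher order concentration in
presence of Poincar\'e-type inequalities}, in High Dimensional Probability VIII
(Birkh\"auser, 2019).
\bibitem{bl} H.J.~Brascamp and E.H.~Lieb, J. Funct. Anal. {\bf 22}, 366 (1976).
\bibitem{sid} Z.~\v Sid\'ak, J. Amer. Statist. Assoc. {\bf 62}, 626 (1967).
\end{thebibliography}

\end{document}
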